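# Vocabulary In-Context Learning in Transformers: An Exact Criterion, Rotary Encodings and Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

In vocabulary in-context learning (VICL), a frozen Transformer is steered by a context written in a finite alphabet. Ma, Xu and Cai proved that one attention layer with an element-wise activation has the universal approximation property (UAP) if its positional encoding is dense and its vocabulary contains certain special tokens. For bounded encodings and smooth activations, we replace density by a necessary and sufficient condition. We also treat two cases they left open. Rotary encodings give the UAP for almost all weights when they have enough independent frequencies, and for no weights when they have too few. For softmax attention, density is insufficient, but slowly expanding equidistributed encodings reach every continuous target whose range is attainable. Finally, one fixed softmax head with two tokens approximates every $s$-smooth function of $d$ variables to accuracy $\varepsilon$ with context length $O(\varepsilon^{-d/s}\log(1/\varepsilon))$. This holds for all $s>0$ at once and is optimal up to the logarithm.

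## 1 Introduction

In-context learning changes the function computed by a Transformer without changing its weights. If the context may contain arbitrary vectors, one attention layer can imitate a shallow neural network, and the UAP follows. A context drawn from a finite vocabulary offers only finitely many choices at each position, so any further variety must come from the positional encoding.

Ma, Xu and Cai [1] made this precise. They showed that a single layer without positional encoding lacks the UAP. Their main result [1, Theorem 7] restores it when:

- the activation is element-wise;
- the encoded input tokens are dense in $\mathbb R^{d_x}$;
- the output tokens include $\{0,\pm1,\sqrt2\}^{d_y}$.

For ReLU and exponential activations, density in a suitable bounded set suffices [1, Theorem 8]. They left softmax and rotary encodings (RoPE) open, and gave no bound on the context length.

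Their construction waits for a useful position and silences all the others. This fails when no token is silent, and it fails for softmax, where every position enters the normalization. We instead solve a convex problem over all positions and round the solution to tokens.

### 1.1 Contributions

1. For bounded encodings and smooth element-wise activations, we characterize the Transformers that are universal after every prefix and at every large length (Theorem 6). The weights and vocabulary are arbitrary. For the vocabulary of [1], this characterizes the UAP itself (Corollary 7).
2. We recover the sufficient conditions of [1, Theorems 7 and 8] and shrink the vocabulary. Their $4^{d_y}$ output tokens become $d_y+2$ for locally Lipschitz activations, and $d_y+1$ for analytic activations with bounded encodings (Theorem 9).
3. For rotary and sinusoidal encodings with $r$ independent frequencies and $d$ input variables, the UAP always fails if $r\le d-2$ (Theorem 4). It holds generically for analytic activations if $r\ge d+1$ (Corollary 10).
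4. We show that the softmax analogue of [1, Theorem 7] is false (Theorem 5), give a condition that replaces density (Theorem 11), and obtain nearly optimal context lengths (Theorem 12).

### 1.2 Related Works

**Approximation by prompting.** Petrov, Torr and Bibi [2] proved universality for continuous prompts. Hsu and Lai [3] obtained rates for random one-layer softmax networks and Hölder exponents at most one, also with continuous prompts. Our rate proof uses Gaussian kernels and a shift of the scores as they do, but our context vectors cannot be tuned to the target. Yu et al. [4] study the complexity and limitations of discrete prompts on finite tasks. In the setting considered here, the strongest earlier results we know are those of [1].

**Sums in Banach spaces.** Divergence under every functional is the hypothesis of Pechersky's rearrangement theorem [5]. Rounding of coefficients, sets of tail sums and characters of closed subgroups are central to Banaszczyk's work on nuclear spaces [6]. Borodin and Shklyaev [7] survey the density of additive semigroups, including those generated by Lipschitz curves, and Theorem 9(b) is in that spirit. Güntürk and Li [8] study networks with one-bit weights. In our problem each position is used exactly once, and the main new step is a Kronecker-type theorem for that situation (Lemma 15). Our rounding lemma uses the iterative method of Beck and Fiala [9].

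**Positional encoding.** We consider additive encodings, sinusoidal encodings [10] and RoPE [11]. The negative result for the last two rests on the classical obstruction to approximation by ridge functions [12].

### 1.3 Outline

Section 2 fixes the model and Section 3 collects the obstructions. Sections 4 and 5 give the positive results for element-wise and softmax attention. Section 6 concludes. The appendices contain the proofs.

## 2 Background Materials

### 2.1 Notations

**Targets.** Let $d=d_x-1\ge1$ and $\tilde x=(x,1)$. For a nonempty compact $\mathcal K\subset\mathbb R^d$, let $\mathcal X=C(\mathcal K,\mathbb R^{d_y})$ with the uniform norm. Its dual $\mathcal X^*$ consists of the $\mathbb R^{d_y}$-valued finite signed measures on $\mathcal K$. We write $|\cdot|$ for the Euclidean norm and $\|t\|_{\mathbb Z}=\operatorname{dist}(t,\mathbb Z)$.

**Transformers.** The vocabulary $\mathcal V$ is a finite set of tokens $z=(v,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$. At position $j$, the weights and the encoding assign to $z$ a *key* $k_j(z)\in\mathbb R^{d_x}$ and a *value* $u_j(z)\in\mathbb R^{d_y}$. For a continuous element-wise activation $\sigma$, the context $z_1,\dots,z_n$ produces

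$$
\mathrm T^\sigma(x)=\sum_{j=1}^n g_{j,z_j}(x),\qquad g_{j,z}(x)=u_j(z)\,\sigma(k_j(z)\cdot\tilde x).\tag{1}
$$

This covers the layer of [1] with arbitrary matrices $Q,K,V$. We put $G_j=\{g_{j,z}:z\in\mathcal V\}\subset\mathcal X$. As in the proofs of [1], the query carries no absolute encoding. Appendix F discusses this convention.

**Additive encodings.** Here $\mathcal P^{(j)}=(\mathcal P_x^{(j)},\mathcal P_y^{(j)})$ is added to the $j$-th token. Several results use the standing hypothesis of [1].

**Assumption 1.** The encoding is additive, $\mathcal V=\mathcal V_x\times\mathcal V_y$, $Q=\operatorname{diag}(B,0)$, $K=\operatorname{diag}(C,0)$, and the last $d_y$ rows of $V$ are $[0\ \ U]$. The square matrices $B,C,U$ are invertible.

Then $k_j(z)=C^\top B(v+\mathcal P_x^{(j)})$ and $u_j(z)=U(y+\mathcal P_y^{(j)})$. The softmax output is

$$
\mathrm T^{\rm softmax}(x)=\frac{\sum_{j\le n}u_j(z_j)\,e^{k_j(z_j)\cdot\tilde x}}{\sum_{j\le n}e^{k_j(z_j)\cdot\tilde x}+e^{\tilde x^\top B^\top C\tilde x}}.\tag{2}
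$$

We call the exponents *scores*, and we write

$$
S=\{v+\mathcal P_x^{(j)}:v\in\mathcal V_x,\ j\ge1\},\qquad \Omega=\operatorname{conv}(U\mathcal V_y).
$$

**Trigonometric encodings.** Call a Transformer *split* if $\mathcal V=\mathcal V_x\times\mathcal V_y$, the key depends only on $(j,v)$, and the value is $Uy$ with $U$ invertible. Assumption 1 with $\mathcal P_y=0$ gives one example. A *trigonometric* Transformer is a split one with

$$
k_j(v)=c_v+C^\top R(j\theta)\,b_v,\qquad C\in\mathbb R^{2m\times d_x},\quad\theta\in\mathbb R^m,\tag{3}
$$

where $R(t)$ rotates the $i$-th coordinate pair of $\mathbb R^{2m}$ through $t_i$. RoPE is the case $c_v=0$, $b_v=Bv$, with $j$ counted backwards from the query. Adding a sinusoidal encoding to the embedded token $Bv\in\mathbb R^{2m}$ gives $c_v=C^\top Bv$ and $b_v=(1,0,\dots,1,0)$. The number of independent frequencies is

$$
r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{2\pi,\theta_1,\dots,\theta_m\}-1 .
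$$

### 2.2 Universal Approximation Property

A Transformer has the *UAP on $\mathcal K$* if its outputs are dense in $\mathcal X$. It has the *strong UAP on $\mathcal K$* if, for every $f\in\mathcal X$, every $\varepsilon>0$ and every prefix $z_1,\dots,z_N$, the prefix can be completed to a context of any sufficiently large length with error below $\varepsilon$. We add "for $\Omega$-valued targets" when only $f\in C(\mathcal K,\Omega)$ is required.

**Lemma 2** (Leshno et al. [13]). If $\sigma$ is continuous and not a polynomial, the functions $\sigma(k\cdot\tilde x)$, $k\in\mathbb R^{d_x}$, span a dense subspace of $C(\mathcal K)$.

## 3 The Non-Universal Approximation Property

The first obstruction is arithmetic. Exchanging tokens may change some measurement of the output only by amounts close to integers.

**Lemma 3.** If (1) has the strong UAP on $\mathcal K$, then

$$
\sum_{j\ge1}\ \max_{g,g'\in G_j}\|\langle\nu,g-g'\rangle\|_{\mathbb Z}=\infty\qquad\text{for every }\nu\in\mathcal X^*\setminus\{0\}.\tag{A}
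$$

The second obstruction is a shortage of frequencies.

**Theorem 4.** A trigonometric Transformer with $r\le d-2$ does not have the UAP on any $\mathcal K$ with nonempty interior. This holds for all weights, vocabularies and continuous element-wise activations.

If RoPE is inserted into the layer of [1] without widening it, then $r\le d_x/2$. The UAP therefore fails whenever $d_x\ge6$.

The remaining obstructions come from normalization.

**Theorem 5.** Consider (2) under Assumption 1, with $\mathcal P_y=0$, $0\in\Omega$ and $\#\mathcal V_y\ge2$.

(a) Every output takes its values in $\Omega$.

(b) If $\mathcal P_x$ is bounded and $\mathcal K$ has nonempty interior, the UAP for $\Omega$-valued targets fails.

(c) If $S$ is dense in $\mathbb R^{d_x}$, then for each $\mathcal K$ the sequence $(\mathcal P^{(j)})$ has a rearrangement for which the UAP for $\Omega$-valued targets fails.

Rearrangement does not change $S$. Thus density is insufficient for softmax even after the range restriction in (a) is accepted.

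## 4 The Universal Approximation Property of Element-wise Attention

Let $Z_n=\sum_{j\le n}\operatorname{conv}G_j$. These are the outputs available if every position may hold a mixture of tokens. Our main theorem says that (A) is the only obstruction to passing from mixtures to actual tokens.

**Theorem 6.** Let $\sigma\in C^{d_x}(\mathbb R)$, and suppose that the keys and values in (1) are bounded. The strong UAP holds on $\mathcal K$ if and only if both (A) and

$$
\operatorname{dist}(f,Z_n)\to0\qquad\text{for every }f\in\mathcal X\tag{B}
$$

hold. If $0\in\operatorname{conv}G_j$ for all $j$, then (B) is equivalent to

$$
\sum_{j\ge1}\max_{g\in G_j}\langle\nu,g\rangle=\infty\qquad\text{for every }\nu\in\mathcal X^*\setminus\{0\}.\tag{B$'$}
$$

The proof has two parts. First, any mixture can be rounded to a context with an error lying in one compact set, which does not depend on the length. Second, (A) implies that every function is close to the difference of the outputs of two words on some block of positions. We reserve one such block for each point of a finite net of the compact set. After rounding the rest of the context, we switch the one block that cancels the error.

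For the vocabulary of [1], the two conditions merge into one.

**Corollary 7.** Let Assumption 1 hold, with $\sigma\in C^{d_x}(\mathbb R)$, $\mathcal P_x$ bounded, $\mathcal P_y=0$ and $\{0,\pm1,\sqrt2\}^{d_y}\subset\mathcal V_y$. The UAP and the strong UAP on $\mathcal K$ are each equivalent to

$$
\sum_{j\ge1}\max_{v\in\mathcal V_x}\Big|\int_{\mathcal K}\sigma(k_j(v)\cdot\tilde x)\,d\mu(x)\Big|=\infty\quad\text{for every finite signed measure }\mu\ne0.\tag{4}
$$

Condition (4) can hold even for a convergent encoding.

**Example 8.** Take $d=d_y=1$, $\sigma=\exp$, identity weights, $\mathcal V_x=\{0\}$, $\mathcal K=[0,1]$, and $\mathcal P_x^{(j)}=(w_j,0)$ with $w_j\to0$. For $\mu\neq0$, the entire function $w\mapsto\int e^{wx}d\mu$ vanishes to finite order at $0$, and every order occurs. With $\mathcal V_y=\{0,\pm1,\sqrt2\}$, the UAP therefore holds exactly when $\sum_j|w_j|^p=\infty$ for all $p\ge1$.

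In particular, it holds for $w_j=1/\log(j+1)$ and fails for $w_j=j^{-a}$, $a>0$. With $\mathcal V_y=\{0,\pm1\}$, the first encoding still satisfies (B), but every output is an integer at $x=0$. So (A) cannot be omitted.

We next give conditions that are easy to check and that include nonsmooth activations. Let $\Lambda$ be the set of limit points of the sequences $(k_j(v))_{j\ge1}$, $v\in\mathcal V_x$.

**Theorem 9.** Consider a split Transformer with $0\in\operatorname{int}\Omega$ and a continuous non-polynomial $\sigma$. Assume one of the following:

- (S1) $\Lambda=\mathbb R^{d_x}$;
- (S2) $\sigma=\mathrm{ReLU}$ and $\Lambda$ contains a ball centered at $0$;
- (S3) $\sigma$ is real-analytic and $\Lambda$ contains a ball.

Then the strong UAP holds on every $\mathcal K$ in each of these cases:

(a) $\sigma\in C^{d_x}(\mathbb R)$ and the keys are bounded;

(b) $\sigma$ is locally Lipschitz and $0\in\mathcal V_y$;

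(c) $0\in\mathcal V_y$ and $\mathcal V_y$ generates a dense subgroup of $\mathbb R^{d_y}$.

Case (c) contains [1, Theorems 7 and 8], under that paper's standing continuity assumption on $\sigma$. Case (b) needs no irrational token, and case (a) needs no zero token either.

**Corollary 10.** Consider a trigonometric Transformer with $r\ge d+1$, $0\in\operatorname{int}\Omega$, and a real-analytic non-polynomial $\sigma$. Suppose that some $b_v$ has no vanishing coordinate pair. Then for almost every $C$, the strong UAP holds on every $\mathcal K$.

This covers sigmoid, tanh, GELU, SiLU and exponential attention with $d_y+1$ tokens in total. No split Transformer has the strong UAP with fewer. Indeed, $\mathcal V_y$ must span $\mathbb R^{d_y}$, so $\#\mathcal V\le d_y$ forces $\#\mathcal V_x=1$. The differences of the values then lie in a hyperplane, and (A) fails.

The usual frequencies $\theta_i=10000^{-(i-1)/m}$ span the number field $\mathbb Q(10^{4/m})$, so $r=m/\gcd(m,4)$. A rotary head of width $128$ is thus generically universal for $d\le15$ and never universal for $d\ge18$.

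## 5 The Universal Approximation Property of Softmax Attention

By Theorem 5, the encoding must be unbounded when $\mathcal P_y=0$, and its order matters. It suffices that it expand slowly and in all directions.

**Theorem 11.** Let Assumption 1 hold, with $\mathcal P_y=0$ and $0\in\Omega$. Put $\rho_n=\max_{j\le n}|\mathcal P_x^{(j)}|$. Suppose that $\rho_n\to\infty$, that $\rho_n=O(\log n)$, and that

$$
\liminf_{n\to\infty}\frac1n\#\{j\le n:\ e\cdot\mathcal P_x^{(j)}\ge(1-\delta)\rho_n\}>0\tag{5}
$$

for every unit vector $e$ and every $\delta>0$. Then (2) has the strong UAP for $\Omega$-valued targets on every $\mathcal K$. The closure of its outputs is exactly $C(\mathcal K,\Omega)$.

One example is $\mathcal P_x^{(j)}=(\log j)\,p_j$, with $(p_j)$ equidistributed in the unit ball. The indices $n/2<j\le n$ verify (5). The same check works with any iterated logarithm. This single encoding serves all admissible weights and vocabularies, including two tokens with $y=\pm1$ when $d_y=1$.

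Our last theorem bounds the context length. Its second part removes the range restriction by letting the encoding act on the values. Here $C^s$ is the Hölder class whose derivatives of order $\lceil s\rceil-1$ have exponent $s-\lceil s\rceil+1$.

**Theorem 12.** Fix weights as in Assumption 1 and consider (2).

(a) Suppose that $S$ is dense, $\mathcal P_y=0$ and $0\in\operatorname{int}\Omega$. Some rearrangement of $(\mathcal P^{(j)})$ has the UAP for $\Omega$-valued targets on every $\mathcal K$. For this one rearrangement, all $s>0$ and all $R\in\mathbb N^+$, every $f\in C^s([-R,R]^d)$ with values in $\operatorname{int}\Omega$ is approximated within $\varepsilon\le1/2$ by a context of length

$$
n=O\big(\varepsilon^{-d/s}\log(1/\varepsilon)\big).\tag{6}
$$

(b) There are a vocabulary of two tokens and one additive encoding with the full UAP on every $\mathcal K$. They achieve (6) for all $s$, all $R$ and all $f\in C^s([-R,R]^d,\mathbb R^{d_y})$.

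(c) For any fixed model with a finite vocabulary, approximating every member of a ball of $C^s([-R,R]^d,\mathbb R^{d_y})$ within small $\varepsilon$ requires contexts of length at least $c\,\varepsilon^{-d/s}$, for some $c>0$.

The constant in (6) depends on $f$ only through a bound on its $C^s$ norm and, in (a), the distance from its range to $\partial\Omega$.

## 6 Conclusion

For smooth element-wise attention with bounded encodings, strong universality is decided by one convex and one arithmetic condition. Standard encodings meet both, for generic weights, once they have enough independent frequencies. For softmax, every encoding with dense $S$ has an ordering that fails and another that is nearly optimal.

Our exact criterion does not cover ReLU or softmax, for which we give sufficient conditions and obstructions. We do not know whether the logarithm in (6) is necessary, and we have not treated several layers.

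## A Table of Notations

| Notation | Meaning |
|---|---|
| $\mathcal X$ | $C(\mathcal K,\mathbb R^{d_y})$ |
| $k_j,\ u_j$ | Key and value at position $j$ |
| $G_j$ | Possible contributions of position $j$ |
| $Z_n$ | Outputs of token mixtures of length $n$ |
| $\Omega$ | Convex hull of $U\mathcal V_y$ |
| $\Lambda$ | Limit points of the keys |
| $r$ | Number of independent frequencies |

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Suppose that the series converges for some $\nu\neq0$. Choose $N$ so that its tail beyond $N$ is below $1/4$. If two contexts have equal length and share their first $N$ tokens, their outputs satisfy $\|\langle\nu,\mathrm T-\mathrm T'\rangle\|_{\mathbb Z}<1/4$.

Take $f$ with $\langle\nu,f\rangle=1/2$. The strong UAP gives such a pair with $\mathrm T$ arbitrarily close to $f$ and $\mathrm T'$ arbitrarily close to $0$, a contradiction. ∎

### B.2 Proof of Theorem 4

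Let $w_j(v)$ consist of the first $d$ coordinates of $k_j(v)$. Let $p$ be a homogeneous polynomial of degree $N$ on $\mathbb R^d$. By (3), the sequence $j\mapsto p(w_j(v))$ is a linear combination of the sequences $e^{\mathrm ij\,l\cdot\theta}$ with $l\in\mathbb Z^m$ and $\|l\|_1\le N$.

The $\theta_i$ generate a subgroup of $\mathbb R/2\pi\mathbb Z$ of rank $r$, so there are $O(N^r)$ distinct such sequences. Hence the linear map $p\mapsto(p(w_j(v)))_{j,v}$ has rank $O(N^r)$. Its domain has dimension $\binom{N+d-1}{d-1}$. For large $N$, some $p\ne0$ therefore vanishes at every $w_j(v)$.

Take a smooth $\psi\ne0$ supported in the interior of $\mathcal K$. The Fourier transform shows that $p(\partial)\psi\neq0$. For smooth $\sigma$ and $w=w_j(v)$,

$$
\int\sigma(w\cdot x+b)\,p(\partial)\psi\,dx=(-1)^Np(w)\int\sigma^{(N)}(w\cdot x+b)\,\psi\,dx=0 .
$$

By locally uniform approximation, the left side also vanishes for continuous $\sigma$. Thus a nonzero measure annihilates each coordinate of every output. ∎

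### B.3 Proof of Theorem 5

(a) The output is a convex combination of $0$ and points of $U\mathcal V_y$.

(b) The derivative of (2) is the covariance, under the attention weights, between the values and the gradients of the scores. Both are bounded on $\operatorname{conv}\mathcal K$ independently of the context. The outputs therefore share a Lipschitz constant, and so do their uniform limits. The members of $C(\mathcal K,\Omega)$ do not.

(c) Fix $x_0\in\mathcal K$ and $\delta>0$. The score of $v$ at index $j$, evaluated at $x_0$, has the form $a_j+b(v)$. By density, $(a_j)$ is unbounded above.

List the indices in pairs $(i',i)$. Here $i$ is the least unused index, and $i'\neq i$ is another unused index. Choose $a_{i'}$ so large that, for all tokens, $i'$ receives weight at least $1-\delta$ in competition with $i$, all earlier positions and the query. This lists every index exactly once.

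Every output at $x_0$ now lies within $\delta\operatorname{diam}\Omega$ of the finite set $U\mathcal V_y$. For small $\delta$, some constant target in $\Omega$ is not approximated. ∎

## C Rounding and a Kronecker-type Theorem

Call $G\subset\mathcal X$ *regular* if it consists of restrictions of a bounded family in $C^{d+1}$ of a cube containing $\mathcal K$. A regular set is relatively compact. Under the hypotheses of Theorem 6, both $G=\bigcup_jG_j$ and $G-G$ are regular.

**Lemma 13.** For each regular $G$ there is a compact $\mathcal E\subset\mathcal X$ with the following property. Let $p_1,\dots,p_n$ be probability vectors on finite sets $A_1,\dots,A_n\subset G$, and let $\tau:\bigcup_jA_j\to[-\eta,\eta]$ be any function. Then there are $g_j\in A_j$ with

$$
\sum_j(g_j-\mathbb E_{p_j}g)\in\mathcal E,\qquad\Big|\sum_j(\tau(g_j)-\mathbb E_{p_j}\tau)\Big|\le2\eta .
$$

*Proof.* By Jackson's theorem, for $l\ge1$ each $g\in G$ is within $\delta_l=O(2^{-l(d+1)})$ of a polynomial map $g^{[l]}$ of degree at most $2^l$. Put $g^{[0]}=0$ and $\delta_0=\sup_G\|g\|$. Let $N_0=1$ and $N_l=1+d_y(2^l+1)^d$ for $l\ge1$. The pairs $(g^{[l]},\tau(g))$ lie in a space of dimension at most $N_l$, and

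$$
\sum_{l\ge0}N_{l+1}\delta_l<\infty .
$$

Let $\Delta$ be the closed convex hull of $G-G$, which is compact and contains $0$. Define

$$
\mathcal E_l=\{h\in N_{l+1}\Delta:\|h\|\le2N_{l+1}\delta_l\},\qquad\mathcal E=\Delta+\sum_{l\ge0}\mathcal E_l .
$$

The series converges uniformly. Hence $\mathcal E$ is a continuous image of a product of compact sets, and is compact.

Call $j$ *fractional* if $p_j$ is not a point mass. Suppose that more than $N_l$ positions are fractional. At each of them, choose a direction that transfers mass between two points of the support. A nontrivial combination of these directions preserves

$$
\sum_j\mathbb E_{p_j}\big(g^{[l]},\tau(g)\big).\tag{7}
$$

Move along this combination until a support shrinks. Repeating, we reach at most $N_l$ fractional positions while preserving (7). Call this stage $l$.

Choose $L$ with $N_L\ge n$ and perform stages $L-1,\dots,0$. Stage $l$ alters at most $N_{l+1}$ positions, so it changes $\sum_j\mathbb E_{p_j}g$ by an element of $N_{l+1}\Delta$. Since it preserves (7), this change has norm at most $2N_{l+1}\delta_l$, and so lies in $\mathcal E_l$.

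At the end, at most one position is fractional. Replacing its distribution by a point mass changes the sum by an element of $\Delta$, and the $\tau$-sum by at most $2\eta$. ∎

**Lemma 14.** Let $A_j$ be finite subsets of a real Banach space, with $0\in\operatorname{conv}A_j$. Suppose that $\lambda(f)=0$ for every continuous functional $\lambda$ with $\sum_j\max_{A_j}\lambda<\infty$. Then for each $N$, the distance from $f$ to $\sum_{N<j\le n}\operatorname{conv}A_j$ tends to $0$ as $n\to\infty$.

*Proof.* These convex sets increase with $n$. If $f$ lies outside the closure of their union, the Hahn–Banach theorem gives $\lambda$ with $\lambda(f)>\sum_{j>N}\max_{A_j}\lambda\ge0$. This contradicts the hypothesis. ∎

**Lemma 15.** Suppose that $G=\bigcup_jG_j$ is regular and (A) holds. Put $D_j=G_j-G_j$. For every $N$, the set $D_{>N}=\bigcup_{n>N}\sum_{N<j\le n}D_j$ is dense in $\mathcal X$.

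*Proof.* Let $H=\bigcap_N\overline{D_{>N}}$. Each $D_j$ is symmetric and contains $0$, and two elements of $H$ can be approximated on disjoint blocks of positions. So $H$ is a closed subgroup of $\mathcal X$. We must show that $H=\mathcal X$. Let $\mathcal E$ be given by Lemma 13 for $G-G$.

**Step (1): The quotient is compact.** Since $\|t\|_{\mathbb Z}\le|t|$, condition (A) gives

$$
\sum_j\max_{h\in D_j}\langle\mu,h\rangle=\infty\qquad(\mu\in\mathcal X^*\setminus\{0\}).\tag{8}
$$

Fix $f\in\mathcal X$. Lemmas 14 and 13 give $s_N\in D_{>N}$ with $\operatorname{dist}(s_N,f+\mathcal E)\to0$. A subsequence converges to a point of $H\cap(f+\mathcal E)$. Thus $\mathcal X=H-\mathcal E$, and $\mathcal X/H$ is a compact Hausdorff abelian group.

**Step (2): A character.** Suppose that $H\ne\mathcal X$. A nontrivial compact abelian group has a nontrivial continuous character. Since $\mathcal X$ is simply connected, the pullback of this character is $e^{2\pi\mathrm i\nu}$ for a continuous additive, hence linear, map $\nu:\mathcal X\to\mathbb R$. So

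$$
\nu\ne0,\qquad\langle\nu,H\rangle\subset\mathbb Z .
$$

For $h\in G-G$, let $\tau(h)$ be a representative of $\langle\nu,h\rangle$ modulo $\mathbb Z$ of least absolute value. Break ties so that $\tau$ is odd. Every sequence $h_j\in D_j$ is relatively compact and has all its limit points in $H$. Consequently

$$
\eta_N:=\sup_{j>N}\max_{h\in D_j}|\tau(h)|\to0 .
$$

**Step (3): An element of $H$ on which $\nu$ is not an integer.** Consider the symmetric sets $A_j=\{(h,\tau(h)):h\in D_j\}\subset\mathcal X\times\mathbb R$. Suppose that $(\mu,t)\in\mathcal X^*\times\mathbb R$ satisfies

$$
\sum_j\max_{h\in D_j}|\langle\mu,h\rangle+t\tau(h)|<\infty .
$$

If $t=0$, then $\mu=0$ by (8). If $t\ne0$, then

$$
\langle\mu/t+\nu,h\rangle\equiv\langle\mu/t,h\rangle+\tau(h)\pmod{\mathbb Z},
$$

so (A) forces $\mu/t+\nu=0$. In both cases $\mu=-t\nu$.

Choose $f$ with $\langle\nu,f\rangle=1/2$. Every such $(\mu,t)$ annihilates $(f,1/2)$. By Lemma 14, for each $N$ this point is within $1/N$ of $\sum_{N<j\le n}\operatorname{conv}A_j$ for some $n$. Lemma 13 then gives $h_j\in D_j$, depending on $N$, whose sum $s_N\in D_{>N}$ satisfies

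$$
\operatorname{dist}(s_N,f+\mathcal E)\le\frac1N,\qquad\Big|\sum_j\tau(h_j)-\frac12\Big|\le\frac1N+2\eta_N .
$$

A subsequence of $(s_N)$ converges to some $h\in H$. The second inequality gives $\langle\nu,h\rangle\in\frac12+\mathbb Z$, contradicting Step (2). ∎

## D Proofs for Section 4

### D.1 Proof of Theorem 6

Condition (A) is necessary by Lemma 3. Condition (B) is necessary because $Z_n$ contains all outputs of length $n$.

Suppose that $0\in\operatorname{conv}G_j$ for all $j$. Then (B′) implies (B) by Lemma 14. If (B′) fails, a nonzero functional is bounded above on $\bigcup_nZ_n$, so (B) fails.

For sufficiency, assume (A) and (B). Fix $f$, $\varepsilon$ and a prefix of length $N$. Let $\mathcal E$ be given by Lemma 13 for $G=\bigcup_jG_j$.

**Step (1): Reserving corrections.** Let $f_1,\dots,f_q$ be an $\varepsilon$-net of $-\mathcal E$. By Lemma 15 there are consecutive blocks $I_1,\dots,I_q$, partitioning an interval $(N,M]$, with the following property. On $I_i$ there are words $a_i,a_i'$ such that replacing $a_i$ by $a_i'$ adds to the output a function within $\varepsilon$ of $f_i$. Let $g$ be the output of the prefix followed by $a_1,\dots,a_q$.

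**Step (2): Solving the convex problem.** For $n>M$, put $Z'=\sum_{M<j\le n}\operatorname{conv}G_j$. Distance functions are $1$-Lipschitz, so the convergence in (B) is uniform on compact sets. For all large $n$, every point of $f-g+Z_M$ is therefore within $\varepsilon$ of $Z_n=Z_M+Z'$. For $\|\nu\|\le1$ this gives

$$
\langle\nu,f-g\rangle+\max_{Z_M}\nu\le\max_{Z_M}\nu+\max_{Z'}\nu+\varepsilon .
$$

Cancel $\max_{Z_M}\nu$. By the Hahn–Banach theorem, some $f'\in Z'$ satisfies $\|f-g-f'\|\le\varepsilon$.

**Step (3): Rounding and correcting.** Lemma 13 gives a word on $(M,n]$ that contributes $f'+e$, with $e\in\mathcal E$. Choose $i$ with $\|f_i+e\|\le\varepsilon$ and replace $a_i$ by $a_i'$. The resulting context has length $n$ and error at most $3\varepsilon$. ∎

### D.2 Proof of Corollary 7

If the series in (4) converges for some $\mu\ne0$, the $\mu$-integral of the first output coordinate is bounded over all contexts. The UAP then fails.

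Conversely, assume (4) and let $\nu\ne0$. Some coordinate $\mu=(U^\top\nu)_i$ is nonzero. Let $t_j$ be an integral attaining the $j$-th maximum in (4). The output tokens $0,\pm e_i,\sqrt2e_i$ show that $\langle\nu,G_j\rangle$ contains $0$, $\pm t_j$ and $\sqrt2t_j$. This gives (B′).

The function $\max(\|t\|_{\mathbb Z},\|\sqrt2t\|_{\mathbb Z})$ is continuous, vanishes only at $0$, and equals $\sqrt2|t|$ near $0$. It is therefore at least $c|t|$, with $c>0$, on a bounded interval containing all $t_j$. This gives (A), and Theorem 6 yields the strong UAP. ∎

### D.3 Proof of Theorem 9

Let $\mathcal O\subset\Lambda$ be the whole space under (S1) and the given ball otherwise. For a scalar measure $\mu\neq0$ on $\mathcal K$, put $\Phi_\mu(k)=\int\sigma(k\cdot\tilde x)\,d\mu$. We claim that $\Phi_\mu$ is not constant on $\mathcal O$.

If it were, it would be constant on $\mathbb R^{d_x}$. Under (S2) this follows from homogeneity and $\Phi_\mu(0)=0$, and under (S3) from analyticity. Taking $k=(0,b)$ shows that $\sigma(b)\mu(\mathcal K)$ does not depend on $b$. Hence $\mu(\mathcal K)=0$ and $\Phi_\mu\equiv0$, contrary to Lemma 2.

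By the claim and the Hahn–Banach theorem,

$$
\operatorname{span}\{\sigma(k\cdot\tilde x)-\sigma(k'\cdot\tilde x):k,k'\in\mathcal O\}\ \text{ is dense in }C(\mathcal K).\tag{9}
$$

**Case (a).** Since $0\in\Omega$, we have $0\in\operatorname{conv}G_j$. For $\nu\neq0$, the vector-valued function $\Phi_\nu$ is nonconstant on $\mathcal O$. As $0\in\operatorname{int}\Omega$, there are $k\in\mathcal O$ and $u\in U\mathcal V_y$ with $u\cdot\Phi_\nu(k)>0$.

The differences of elements of $U\mathcal V_y$ span $\mathbb R^{d_y}$. So some $(u'-u'')\cdot\Phi_\nu$ is nonconstant on the connected set $\mathcal O$, and takes a noninteger value at a point $k'$. Both $k$ and $k'$ are limit points of keys. Hence each of the nonnegative series in (B′) and (A) has infinitely many terms bounded away from zero, and Theorem 6 applies.

**Cases (b) and (c).** Let $\Gamma$ be the closure of the set of finite sums of functions $u\,\sigma(k\cdot\tilde x)$, with $u\in U\mathcal V_y$ and $k\in\mathcal O$. As in [1], such a sum can be approximated after any prefix and at any large length. We use distinct positions with nearby keys and put $y=0$ elsewhere. It therefore suffices to prove $\Gamma=\mathcal X$.

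Write $0=\sum_{u\in U\mathcal V_y}\lambda_uu$ with all $\lambda_u>0$. By Dirichlet's simultaneous approximation theorem, multiples of $(\lambda_u)$ come arbitrarily close to vectors $(n_u)$ of positive integers. Then $\sum n_uu$ is arbitrarily small, so each $-u$ is a limit of nonnegative integer combinations of $U\mathcal V_y$. Thus $\Gamma$ is a closed group. In case (c), it contains $u\,\sigma(k\cdot\tilde x)$ for every $u\in\mathbb R^{d_y}$ and $k\in\mathcal O$, and (9) finishes the proof.

In case (b), fix $k,k'\in\mathcal O$ and $t\in[0,1]$. Divide the segment from $k'$ to $k$ into $M$ equal parts. The increments $h_1,\dots,h_M$ of $\sigma(k\cdot\tilde x)$ along these parts have norm $O(1/M)$ and Lipschitz constant $O(1)$ in $x$. Let $\xi_i$ be independent Bernoulli variables of mean $t$.

At each $x$, Hoeffding's inequality gives

$$
\Pr\Big(\Big|\sum_i(\xi_i-t)h_i(x)\Big|>\delta\Big)\le2e^{-c\delta^2M}.
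$$

The sum is $O(M)$-Lipschitz. A union bound over a net of $O((M/\delta)^d)$ points shows that, for large $M$, some outcome has uniform norm at most $2\delta$. Since $u\sum_i\xi_ih_i\in\Gamma$, we obtain

$$
t\,u\,\big(\sigma(k\cdot\tilde x)-\sigma(k'\cdot\tilde x)\big)\in\Gamma\qquad(u\in U\mathcal V_y).
$$

The group property extends this to all real $t$. Now (9) gives $\Gamma=\mathcal X$. ∎

### D.4 Proof of Corollary 10

By Kronecker's theorem, the limit points of $(j\theta)_{j\ge1}$ in $(\mathbb R/2\pi\mathbb Z)^m$ form a closed subgroup $\mathbb T$ of dimension $r$. No coordinate pair of $b_v$ vanishes, so the map $t\mapsto R(t)b_v$ on $\mathbb T$ has a derivative of rank $r\ge d_x$ at $0$.

The composition of this derivative with $C^\top$ is surjective for all $C$ outside the zero set of a nonzero polynomial. For such $C$, the submersion theorem shows that $\Lambda$ contains a ball. The keys are bounded, so Theorem 9(a) applies under (S3). ∎

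## E Proofs for Section 5

### E.1 Proof of Theorem 11

Put $q(x)=B^\top C\tilde x$ and $e(x)=q(x)/|q(x)|$. On $\mathcal K$ we have $0<q_0\le|q|\le q_1$. The map $e$ is injective because the last coordinate of $\tilde x$ is $1$. Given $f\in C(\mathcal K,\Omega)$, Tietze's theorem followed by nearest-point projection gives a continuous map $F$ from the closed unit ball to $\Omega$ with $F(e(x))=f(x)$.

Fix a prefix and some $v\in\mathcal V_x$. Fill the remaining positions $j\le n$ with independent tokens $(v,y_j)$ satisfying

$$
\mathbb E\,Uy_j=F(\mathcal P_x^{(j)}/\rho_n).
$$

The attention weights $\pi_j(x)$ do not depend on these choices.

Fix a small $\delta>0$. Applying (5) to a finite $\delta/2$-net of the sphere makes its lower bound uniform in $e$. For large $n$ and all $x\in\mathcal K$, the denominator of (2) is therefore at least

$$
c_\delta\,n\exp\big((1-\delta)\rho_n|q(x)|\big).\tag{10}
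$$

**The mean.** Consider the prefix, the query, and the positions with $e(x)\cdot\mathcal P_x^{(j)}<(1-2\delta)\rho_n$. By (10), their total weight is $O(e^{-\delta q_0\rho_n})=o(1)$. Every other position satisfies $|\mathcal P_x^{(j)}/\rho_n-e(x)|\le2\sqrt\delta$. Hence

$$
\|\mathbb E\,\mathrm T-f\|\le\omega_F(2\sqrt\delta)+o(1),
$$

where $\omega_F$ is the modulus of continuity of $F$.

**The fluctuation.** By (10), $\pi_j(x)=O(e^{\delta q_1\rho_n}/n)$. Since $\rho_n=O(\log n)$, this is $O(n^{-1/2})$ for small $\delta$. Thus $\sum_j\pi_j(x)^2=O(n^{-1/2})$, and Hoeffding's inequality gives

$$
\Pr\big(|\mathrm T(x)-\mathbb E\,\mathrm T(x)|>\delta\big)\le2d_y\,e^{-c'_\delta\sqrt n}.
$$

By the covariance formula in B.3, all outputs are $O(\rho_n)$-Lipschitz. A union bound over a net of $O((\rho_n/\delta)^d)$ points gives, for every large $n$, a context with $\|\mathrm T-\mathbb E\,\mathrm T\|\le2\delta$. Taking $\delta$ small proves the first assertion. The second follows from Theorem 5(a). ∎

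### E.2 High-order approximation with fixed keys

Fix integers $\kappa,R\ge1$ and let $\mathcal K=[-R,R]^d$. For an integer $N\ge2$, $\xi\in N^{-1}\mathbb Z^d\cap\mathcal K$ and $\alpha\in\{0,\dots,\kappa\}^d$, define the affine scores

$$
\ell_{\xi,\alpha}(x)=N^2(2\xi\cdot x-|\xi|^2)+\sqrt N\,\alpha\cdot(x-\xi).
$$

Let $\pi_{\xi,\alpha}(x)$ be their softmax weights.

**Lemma 16.** If $f$ is continuous, then $\sum\pi_{\xi,\alpha}f(\xi)\to f$ uniformly as $N\to\infty$. If $f\in C^s$ and $\kappa\ge2s$, there are coefficients with

$$
c_{\xi,\alpha}=f(\xi)+O(N^{-1/2}),\qquad\Big\|\sum_{\xi,\alpha}\pi_{\xi,\alpha}c_{\xi,\alpha}-f\Big\|=O(N^{-s}).
$$

The constants are uniform on bounded subsets of $C^s$.

*Proof.* Put $t=N|x-\xi|$, $w=\sqrt N(x-\xi)$ and $W(w)=\sum_\alpha e^{\alpha\cdot w}$. Then $|w|=t/\sqrt N$ and

$$
\ell_{\xi,\alpha}(x)=N^2|x|^2-t^2+\alpha\cdot w .
$$

After cancelling $e^{N^2|x|^2}$, the softmax denominator is $\sum_\xi e^{-t^2}W(w)$. The nearest grid point shows that this is at least $e^{-d/4}$. Moreover, for each fixed $c$,

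$$
\sum_\xi e^{-t^2+ct}=O(1)\tag{11}
$$

uniformly in $x$ and $N$. It follows that $\sum\pi_{\xi,\alpha}(x)|x-\xi|=O(1/N)$, which proves the first assertion.

For the second, let $p_\xi$ be the Taylor polynomial of $f$ at $\xi$ of degree $\lceil s\rceil-1$. Then $|f(x)-p_\xi(x)|=O((t/N)^s)$. Set

$$
F_\xi(w)=\big(p_\xi(\xi+w/\sqrt N)-f(\xi)\big)W(w).
$$

The first factor is a polynomial in $w$ with coefficients $O(N^{-1/2})$. So each derivative of $F_\xi$ of fixed order is $O(N^{-1/2}e^{c|w|})$.

Choose $\gamma_{\xi,\alpha}$ so that $\sum_\alpha\gamma_{\xi,\alpha}e^{\alpha\cdot w}$ and $F_\xi$ have the same derivatives $\partial^\beta$ at $0$ for all $\beta\in\{0,\dots,\kappa\}^d$. The matrix $(\alpha^\beta)$ is a tensor power of an invertible Vandermonde matrix. Hence the choice is possible, and $\gamma_{\xi,\alpha}=O(N^{-1/2})$. By Taylor's theorem, with $c$ allowed to increase,

$$
\Big|\sum_\alpha\gamma_{\xi,\alpha}e^{\alpha\cdot w}-F_\xi(w)\Big|=O\big(|w|^{\kappa+1}e^{c|w|}\big)=O(N^{-s}e^{ct}).
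$$

Put $c_{\xi,\alpha}=f(\xi)+\gamma_{\xi,\alpha}$. Then

$$
\sum_\alpha(c_{\xi,\alpha}-f(x))e^{\alpha\cdot w}=(p_\xi(x)-f(x))W(w)+O(N^{-s}e^{ct})=O(N^{-s}e^{ct}).
$$

Multiply by $e^{-t^2}$, sum over $\xi$ using (11), and divide by the denominator. ∎

### E.3 Proof of Theorem 12

We build the encoding from consecutive blocks, one for each $(\kappa,R,N)$ with $N=2^i$, $i\ge1$. A block has $O_{\kappa,R}(N^d\log N)$ positions and does not depend on the target. It will have the following property.

> $(*)$ For any admissible coefficients $c_{\xi,\alpha}$, some context ending in this block has output within $O(N^{-\kappa})$ of $\sum\pi_{\xi,\alpha}c_{\xi,\alpha}$ on $[-R,R]^d$.

Admissible means $c_{\xi,\alpha}\in\Omega$ in (a), and $c_{\xi,\alpha}\in[-N,N]^{d_y}$ in (b).

**Step (1): Ordering the blocks.** Number the pairs $(\kappa,R)$ by $a=1,2,\dots$. Bound the length of block $(a,i)$ by $b(a,i)=c_a2^{id}i$, with $c_a\ge1$. List the blocks in nondecreasing order of $2^ab(a,i)$.

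Since $b(a',i'+1)\ge2b(a',i')$, the blocks of type $a'$ listed no later than $(a,i)$ have total length at most $2\cdot2^{a-a'}b(a,i)$. So block $(a,i)$ ends by position

$$
2^{a+1}b(a,i)=O_{\kappa,R}(N^d\log N).\tag{12}
$$

**Step (2): The blocks for (a).** Put $\varrho=d_y/(d_y+1)$. By Carathéodory's theorem, every $c\in\Omega$ is a convex combination of elements of $U\mathcal V_y$ in which one weight is at least $1-\varrho$. Thus $c=(1-\varrho)u+\varrho c'$ with $u\in U\mathcal V_y$ and $c'\in\Omega$. Iterating gives $u_0,\dots,u_{L-1}\in U\mathcal V_y$ with

$$
\Big|c-\frac{\sum_{l<L}\varrho^lu_l}{\sum_{l<L}\varrho^l}\Big|\le\varrho^L\operatorname{diam}\Omega .\tag{13}
$$

Take the least $L$ with $\varrho^L\le N^{-\kappa}$.

Begin the block with the least unused index of the original encoding. This ensures that every index is eventually used. Then add one position for each $(\xi,\alpha,l)$, $0\le l<L$, with intended score

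$$
\ell_{\xi,\alpha}(x)+l\log\varrho+\beta .
$$

Choose the constant $\beta$ so large that the preceding positions and the query have total weight at most $N^{-\kappa}$ on the cube, whatever their tokens. Assigning values by (13) then gives $(*)$ for the intended scores.

Since $S$ is dense and $C^\top B$ is invertible, each intended score is within $N^{-\kappa}$, on the cube, of $k_j(v)\cdot\tilde x$ for infinitely many $j$ and suitable $v$. Select distinct unused indices $j$, and use the corresponding $v$ in the context. The normalized weights change by factors between $e^{-2N^{-\kappa}}$ and $e^{2N^{-\kappa}}$. The values are bounded, so $(*)$ persists.

**Step (3): The blocks for (b).** Let $\mathcal V=\{(0,0),(v,0)\}$, where $C^\top Bv=(0,\dots,0,\log3)$. At any position, the second token has three times the unnormalized weight of the first. Put $L=(\kappa+1)\log_2N$.

For each $(\xi,\alpha)$, each coordinate $h\le d_y$ and each $1\le l\le L$, create a pair of positions. At both, choose $\mathcal P_x$ so that the first token has score $\ell_{\xi,\alpha}+\beta$. Choose $\mathcal P_y$ so that the two positions have the opposite values

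$$
\pm2d_yLN2^{-l}e_h .
$$

Fill each pair with the two different tokens. Its total unnormalized weight is $4e^{\ell_{\xi,\alpha}+\beta}$ in either order. Its weighted mean value is $\pm d_yLN2^{-l}e_h$, and the order selects the sign.

The mean over the $d_yL$ pairs belonging to $(\xi,\alpha)$ thus has coordinates $N\sum_{l=1}^L\pm2^{-l}$, with all signs free. These numbers approximate every point of $[-N,N]$ within $N2^{-L}=N^{-\kappa}$. Choose $\beta$ so large that the preceding positions and the query change the output by at most $N^{-\kappa}$ on the cube. This proves $(*)$ for the context ending at the last pair. Close the block with one further position, at which $\mathcal P=0$.

**Step (4): Combining the results.** By Tietze's theorem, followed in (a) by projection onto $\Omega$, a continuous target extends to some cube $[-R,R]^d$. The first part of Lemma 16 and $(*)$ give the two UAP statements.

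For $f\in C^s$, take $\kappa=\lceil2s\rceil$. The coefficients of Lemma 16 are admissible for large $N$, so the error is $O(N^{-s})$. Choose a power of two $N$ of order $\varepsilon^{-1/s}$. Then (12) gives (6).

**Step (5): The lower bound.** This is the standard entropy argument. Add to the center of the ball signed sums of disjoint smooth bumps, of height $2\varepsilon$ and width a large constant times $\varepsilon^{1/s}$. This gives $2^{c\varepsilon^{-d/s}}$ members of the ball at mutual distance more than $2\varepsilon$. They require distinct contexts, and there are at most $(\#\mathcal V+1)^n$ contexts of length at most $n$. Part (c) follows. ∎

## F Encoding the Query

For RoPE, measuring positions from the query involves no convention. For additive encodings, one may also add $\mathcal P^{(n+1)}$ to the query. Theorem 6 is not stated for that model, but the following UAP statements carry over.

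**Dense encodings.** Consider Theorem 9(b) or (c) under Assumption 1, with $S$ dense. Finitely many translates of the limit set of $\mathcal P_x$ cover $\mathbb R^{d_x}$. So some limit point $p$ has last coordinate different from $-1$, and $\tilde x+p=M\tilde x$ for an invertible matrix $M$. Apply the theorem with $CM$ in place of $C$. Then append tokens with $y=0$ until $\mathcal P_x^{(n+1)}$ is sufficiently close to $p$.

**Softmax.** The hypotheses of Theorem 11 remain true if $\mathcal P^{(j)}$ is set to zero at the powers of two. The strong UAP lets us place the query at such a position. In Theorem 12(b), the query already occupies a position with zero encoding.
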